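# THE WORST-CASE COST OF LOW-RANK ATOMS ON OVERLAPPING PATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionaries whose reshaped atoms have low rank have been observed to fit image patches almost as well as unstructured dictionaries. We determine how much can be gained, in the worst case, by removing the rank constraint. We consider $J$ atoms of rank at most $r$, coefficients with no magnitude bound, and $n_1\times n_2$ patches extracted with wrap-around at stride $q$ along one axis. For the $\ell_0$-penalized problem, the optimal value improves by at most the fraction $\min(1,qJ/M)(1-r/M)$ of the data energy, where $M=\min(n_1,n_2,\max(qJ,2r))$. A striped image attains this value whenever $q$ divides $M$ and $M$ divides $n_1$ and $n_2$. Without the sparsity penalty, the dependence on $J$ disappears: the worst case over all patch sizes is $\min(1,q/r)$, up to absolute constants. The proof of the latter result localizes a nearly principal subspace in frequency and requires no spectral gap.

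***Index Terms*—** Dictionary learning, low-rank atoms, overlapping patches, sharp bounds, almost commuting matrices.

## 1. INTRODUCTION

Learned synthesis dictionaries are a standard model for patches of images and videos, and structured atoms reduce the number of parameters to be learned. Let the columns of $Y\in\mathbb C^{n\times N}$ be vectorized $n_1\times n_2$ patches, with $n=n_1n_2$, and let $R(\cdot)$ undo the column-wise vectorization. Ravishankar, Moore, Nadakuditi, and Fessler [1] learn a dictionary $D\in\mathbb C^{n\times J}$ and coefficients $C\in\mathbb C^{N\times J}$ from the problem

$$
\text{(P1)}\quad \min_{D,C}\ \|Y-DC^H\|_F^2+\lambda^2\|C\|_0\quad\text{s.t. }\operatorname{rank}R(d_j)\le r,\ \ \|d_j\|_2=1\ \ \forall j.
$$

They also impose an $\ell_\infty$ bound on $C$, which they report is usually inactive. We omit it throughout. Taking $r=\min(n_1,n_2)$ gives the unstructured problem of [2].

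The experiments in [1, 3] show little loss of accuracy for small $r$, but do not come with a bound on this loss. For arbitrary data, the loss can be a fraction $1-r/\min(n_1,n_2)$ of the energy, as a single patch with equal singular values shows. The patches used in image reconstruction, however, overlap, and this restricts $Y$ regardless of the image content.

Several earlier results bear on this restriction when $\lambda=0$ and the stride is one. The principal components of a stationary video become products of a spatial mode and a temporal harmonic as the window length tends to infinity [4]. Positive semidefinite Toeplitz matrices have nearly optimal approximations built from harmonics if the approximation rank is enlarged [5]. The closest finite bound we know comes from applying the sparse encoders of Magdon-Ismail and Boutsidis [6] to the Fourier transform of the data. It gives $J$ atoms of rank $r$ whose squared error is within a factor $1+O(J/r)$ of optimal, provided $r$ exceeds a constant multiple of $J$. That estimate is relative to the residual, so it can be stronger than ours when the residual is small. It does not cover sparse codes or the case $r<J$ used in [1].

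In this work, we bound the loss as a fraction of the data energy for all $J$ and $r$, and construct matching examples. For (P1), we obtain the exact worst case under a divisibility condition on the patch size and stride. At stride one and for such patches of large size, it is $J/(4r)$ for $J\le2r$ and $1-r/J$ for $J\ge2r$. For $\lambda=0$, the worst case over patch sizes at stride one is $\Theta(1/r)$, for every $J$ and with no additional atoms. Thus it is the sparsity penalty that forces the rank to grow with the size of the dictionary.

## 2. PROBLEM FORMULATION AND BOUNDS

We first define the cost of the rank constraint, and then bound it by constructing low-rank dictionaries.

### 2.1. Formulation for Overlapping Patches

Write $Y$ as a stack of blocks $X_0,\dots,X_{n_2-1}\in\mathbb C^{n_1\times N}$, where $X_b$ holds column $b$ of every patch. For $1\le q\le n_2$, call $Y$ *$q$-sliding* if there is a permutation matrix $U$ such that

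$$
X_{b+q}=X_bU\qquad(0\le b<n_2-q).\tag{1}
$$

This holds for the patches of any image extracted with wrap-around at a horizontal stride $q$ that divides the image width. The matrix $U$ sends each patch to its neighbor, and the vertical stride is arbitrary. The same is true of space-time patches of a video at temporal stride $q$. Every data matrix is $n_2$-sliding.

If $Uv=e^{\mathrm i\omega}v$, we call $\omega$ the frequency of $v$. In that case (1) gives $X_{b+q}v=e^{\mathrm i\omega}X_bv$, so

$$
\operatorname{rank}R(Yv)\le q.\tag{2}
$$

Let $m=\min(n_1,n_2)$, assume $1\le r<m$ and $Y\neq0$, and let $g_r$ be the infimum in (P1). The cost of the rank constraint is

$$
\Delta(Y,\lambda)\triangleq\frac{g_r-g_m}{\|Y\|_F^2}\in[0,1].
$$

For $\lambda=0$, this is the increase in the optimal squared normalized sparse representation error (NSRE), the error measure of [1]. We also define

$$
M=\min\big(m,\max(qJ,2r)\big),\qquad \Gamma=\min\Big(1,\frac{qJ}{M}\Big)\Big(1-\frac rM\Big).\tag{3}
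$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, $|B|=(B^HB)^{1/2}$, and $B^\dagger$ for the pseudoinverse. The symbol $\lesssim$ hides absolute constants.

The unit norm constraints can be ignored in constructions. A nonzero atom is normalized by rescaling its coefficients, and a zero atom is replaced by a unit rank-one atom with zero coefficients. Neither operation increases the objective.

### 2.2. Construction of Low-Rank Atoms

We give two constructions. The first is a single projection that preserves sparsity. The second has a localization step and a truncation step, and may produce dense coefficients.

#### 2.2.1. Projection for Sparse Codes

The following proposition converts any dictionary into a low-rank one.

**Proposition 1** *Let $Y$ be $q$-sliding. For every $D\in\mathbb C^{n\times J}$ and $C\in\mathbb C^{N\times J}$, there is a $\tilde D$ whose reshaped columns have rank at most $r$ and*

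$$
\|Y-\tilde DC^H\|_F^2\le\|Y-DC^H\|_F^2+\Gamma\|Y\|_F^2.
$$

*Proof:* Scale so that $\|Y\|_F=1$, and put $s=qJ$. Let $\Pi$ be the orthogonal projector onto the range of $C$. Then $\|Y-DC^H\|_F\ge\|Y(I-\Pi)\|_F$.

For $Z\in\mathbb C^{n\times N}$, let $\mathcal M(Z)$ be the matrix with $m$ rows obtained by placing the reshaped columns of $Z$ side by side, transposing each if $n_2<n_1$. We have $\|\mathcal M(ab^H)\|_*=\|R(a)\|_*\|b\|_2$. For an orthonormal eigenbasis $\{v_i\}$ of $U$, expand $Y\Pi=\sum_i(Yv_i)(\Pi v_i)^H$. By (2) and the Cauchy–Schwarz inequality,

$$
\|\mathcal M(Y\Pi)\|_*\le\sqrt q\sum_i\|Yv_i\|_2\|\Pi v_i\|_2\le\sqrt q\,\|\Pi\|_F\le\sqrt s .
$$

Hence the singular values $\sigma_1\ge\dots\ge\sigma_m$ of $\mathcal M(Y\Pi)$ satisfy $\sum\sigma_i\le\sqrt s$ and $\sum\sigma_i^2\le1$.

Let $E$ be the orthogonal projector on $\mathbb C^n$ that projects each column of a reshaped patch (transposed if $n_2<n_1$) onto the span of the $r$ leading left singular vectors of $\mathcal M(Y\Pi)$. Set $\tilde D=EY(C^H)^\dagger$. Its reshaped columns have rank at most $r$, and $\tilde DC^H=EY\Pi$. Therefore

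$$
\|Y-\tilde DC^H\|_F^2=\|Y(I-\Pi)\|_F^2+e,\qquad e=\sum_{i>r}\sigma_i^2 .
$$

We show that $e\le\Gamma$ in three cases.

- If $s\ge m$, then $e\le1-r/m=\Gamma$.
- If $2r\le s<m$, then $\Gamma=1-r/s$. When $\sigma_r\ge s^{-1/2}$, use $e\le1-r\sigma_r^2$. Otherwise use $e\le\sigma_r(\sqrt s-r\sigma_r)$. This expression increases on $[0,s^{-1/2}]$ and equals $\Gamma$ at the right endpoint.
- If $s<\min(m,2r)$, then $M=\min(m,2r)$. The vector $\sigma$ is a convex combination of zero and the vectors whose first $k$ entries are $\sqrt s/k$ and whose other entries vanish, for $1\le k\le m$. Since $e$ is convex in $\sigma$, we get $e\le\max_{r\le k\le m}s(k-r)/k^2$. The maximum is at $k=M$ and equals $\Gamma$. ■

#### 2.2.2. Localization Step

All atoms in Proposition 1 share one $r$-dimensional column or row space. To remove the dependence on $J$, we let different atoms occupy different frequency bands. The principal subspace of $Y^HY$ may be unstable, because its $J$th eigenvalue need not be isolated. We therefore look for another subspace of the same dimension that captures almost as much energy.

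We use Lin's theorem [7] in the following form, due to Kachkovskiy and Safarov [8, Theorem 1.1 and Remark 1.3]: *for every square matrix $T$, there is a normal matrix $T'$ with*

$$
\|T-T'\|\lesssim\|T^HT-TT^H\|^{1/2}.\tag{4}
$$

The constant does not depend on the dimension or on $\|T\|$.

Hastings and Loring [9] used almost commuting matrices to localize subspaces separated by a spectral gap. Averaging over conjugates and passing to an annulus are familiar devices in that literature [9, 10]. Obtaining a localized basis from a compressed position operator is due to Kivelson [11]. The proof below avoids a gap assumption by carrying a weighted error estimate through these operations.

**Proposition 2** *Let $G$ be Hermitian and $U$ unitary, both $N\times N$, and let $\delta=\|UGU^H-G\|_*$. For $1\le J\le N$, let $\Lambda_J$ be the sum of the $J$ largest eigenvalues of $G$. For every $0<w\le1$, there is a $K\in\mathbb C^{N\times J}$ such that:*

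*(a) its singular values lie in $[1/2,3/2]$;*

*(b) each column is a combination of eigenvectors of $U$ whose frequencies lie in an arc of length $2w$;*

*(c) $\Lambda_J-\operatorname{tr}(GKK^\dagger)\lesssim\delta/w$.*

*Proof:* For a matrix $B$ and $\tau\in\mathbb Z$, write $B_\tau=U^\tau BU^{-\tau}$ and $\nabla B=B_1-B$. Let $\ell$ be a positive integer, to be fixed in part D. The constants obtained before then do not depend on $\ell$.

**A) Averaging.** Let $u_i$ be orthonormal eigenvectors of $G$ with eigenvalues $\mu_1\ge\dots\ge\mu_N$. Let $\phi(x)$ be $2x-1$ clipped to $[-1,1]$. For $t\in[0,N]$, define

$$
F=\sum_i\phi(t-i+1)\,u_iu_i^H,\qquad A=\frac1\ell\sum_{\tau=0}^{\ell-1}F_\tau .
$$

As $t$ increases, $A$ moves continuously from $-I$ to $I$. Fix $t>0$ so that the $J$th largest eigenvalue of $A$ is zero.

Set $H=G-\mu_{\lceil t\rceil}I$, $\xi=|H|^{1/2}$, and $\Sigma=\operatorname{sign}H$, with $\operatorname{sign}0=1$. Then $\operatorname{tr}(HF)=\operatorname{tr}|H|$. For Hermitian $B$ with $\|B\|\le1$, expanding the square gives

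$$
\|(B-\Sigma)\xi\|_F^2\le2\big(\operatorname{tr}|H|-\operatorname{tr}(HB)\big),\tag{5}
$$

with equality if $B^2=I$. Since $\|H-H_{-\tau}\|_*\le|\tau|\delta$, it follows that

$$
\|(F_\tau-\Sigma)\xi\|_F^2\le2|\tau|\delta.\tag{6}
$$

**B) Weighted estimates.** Put $\epsilon_\tau=\sqrt{(\ell+|\tau|)\delta}$. Call $B$ *regular* if $\|B\|+\ell\|\nabla B\|\lesssim1$. Let $f$ be a function of the matrix $\Sigma$ with $\|f\|\lesssim1$; note that $f$ commutes with $\xi$. Say that $B$ *tracks* $f$ if $B$ is regular and

$$
\|(B_\tau-f)\xi\|_F+\ell\,\|(\nabla B)_\tau\xi\|_F\lesssim\epsilon_\tau\qquad\text{for all }\tau\in\mathbb Z .
$$

By (6) and $\nabla A=(F_\ell-F)/\ell$, the matrix $A$ tracks $\Sigma$.

Tracking is preserved by sums. For products, we have $\nabla(BB')=B_1\nabla B'+(\nabla B)B'$ and

$$
\begin{aligned}
\big((BB')_\tau-ff'\big)\xi&=B_\tau(B'_\tau-f')\xi+(B_\tau-f)\xi f',\\
\big((\nabla B)B'\big)_\tau\xi&=(\nabla B)_\tau(B'_\tau-f')\xi+(\nabla B)_\tau\xi f'.
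\end{aligned}\tag{7}
$$

These identities give the following rules.

1. Products of regular matrices are regular. If $B$ tracks $f$ and $B'$ tracks $f'$, then $BB'$ tracks $ff'$.
2. If $B$ is regular and $B'$ tracks $0$, then $BB'$ tracks $0$.
3. If $B$ tracks $f$ and $\|B^{-1}\|+\|f^{-1}\|\lesssim1$, then $B^{-1}$ tracks $f^{-1}$.

For rule 3, use $(B_\tau^{-1}-f^{-1})\xi=-B_\tau^{-1}(B_\tau-f)\xi f^{-1}$. Then combine $\nabla(B^{-1})=-B_1^{-1}(\nabla B)B^{-1}$ with the second line of (7).

**C) Rounding to a projector of rank $J$.** Let $\gamma>0$ be a small absolute constant, and assume $\rho=\gamma\ell\ge3$. Put $B=\rho I+A$ and $T=UB$. Then

$$
\|T^HT-TT^H\|=\|\nabla(B^2)\|\le4(\rho+1)/\ell\le8\gamma .
$$

Fix $\gamma$ so that (4) gives a normal $T'$ with $\|T-T'\|\le\kappa=1/100$. In the polar decomposition $T'=U'B'$, the factors commute, and the spectrum of $B'$ lies in $[\rho-2,\rho+2]$.

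Put $A'=B'-\rho I$. We have $\|B'^2-B^2\|\le(2\rho+3)\kappa$ and

$$
B'^2-B^2=2\rho(A'-A)+A'(A'-A)+(A'-A)A .
$$

Hence $\|A'-A\|\le\kappa(2\rho+3)/(2\rho-3)\le3\kappa$. The identity $(U-U')B=T-T'+U'(A'-A)$ then gives $\|U-U'\|\lesssim1/\ell$.

Choose a common orthonormal eigenbasis of $U'$ and $A'$, ordered by decreasing eigenvalues $a_i$ of $A'$. Let $S$ be diagonal in this basis, with entries $s_i=1$ for $i\le J$ and $s_i=-1$ otherwise. Since $S$ commutes with $U'$, it is regular. Define

$$
\hat A=A+(I-A^2)S(I-A^2).\tag{8}
$$

The matrix $I-A^2$ tracks $0$. By rules 1 and 2, $\hat A$ tracks $\Sigma$.

We next show that $\hat A$ has a spectral gap. Weyl's inequality gives $|a_J|\le3\kappa$, so $b_i=s_ia_i\ge-3\kappa$ for every $i$. Replacing $A$ by $A'$ in (8) gives a matrix with eigenvalues $s_i\big(b_i+(1-b_i^2)^2\big)$. The factor in parentheses is at least $1/2$: this is clear if $b_i\ge1/2$, and otherwise the factor is at least $9/16-3\kappa$. The replacement changes (8) by at most $21\kappa<1/4$ in norm. Thus $\hat A$ has exactly $J$ eigenvalues in $[1/4,2]$, and the others lie in $[-2,-1/4]$.

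Consequently,

$$
P=\frac1{2\pi\mathrm i}\oint_{|z-2|=2}(zI-\hat A)^{-1}\,dz
$$

is an orthogonal projector of rank $J$. Rule 3 applies uniformly on the contour, so $P$ tracks $\Pi_+=(I+\Sigma)/2$.

**D) Exact localization.** Write $U=U_d+O$, where $U_d=PUP+(I-P)U(I-P)$. Then $U_d^HU_d+O^HO=I$, and $\|Ox\|_2=\|(\nabla P)Ux\|_2$ for all $x$. Take a polar decomposition $U_d=V|U_d|$ with $V$ unitary and commuting with $P$. Since $(I-|U_d|)^2\preceq I-|U_d|^2=O^HO$,

$$
\|(U-V)x\|_2\le2\|(\nabla P)Ux\|_2 .
$$

It follows that $\|U-V\|\lesssim1/\ell$ and $\|(U-V)U^k\xi\|_F\lesssim\epsilon_{k+1}/\ell$ for all $k\in\mathbb Z$.

The unitaries $\Omega(k)=V^{-k}U^k$ satisfy $\Omega(k+1)-\Omega(k)=V^{-k-1}(U-V)U^k$. Telescoping gives

$$
\|\Omega(k)-I\|\lesssim|k|/\ell,\qquad\|(\Omega(k)-I)\xi\|_F\lesssim|k|\,\epsilon_k/\ell.\tag{9}
$$

The same bounds hold for $\Omega(k)^H$, because $\Omega^H-I=-\Omega^H(\Omega-I)$.

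Fix a smooth function $\psi_0$ supported in $[-1,1]$ with $\psi_0(0)=1$. Let $\psi(\alpha)=\sum_k\hat\psi_ke^{\mathrm ik\alpha}$ be the periodic function equal to $\psi_0(\alpha/w)$ on $[-\pi,\pi]$. Then $\sum_k\hat\psi_k=1$ and $|\hat\psi_k|\lesssim w(1+w|k|)^{-4}$. In particular, $\sum_k|\hat\psi_k||k|^a\lesssim w^{-a}$ for $a\in\{1,3/2\}$. Define

$$
Z=\sum_k\hat\psi_k\,U^kV^{-k}=\sum_k\hat\psi_k\,\Omega(-k)^H .
$$

By (9), $\|Z-I\|\lesssim1/(w\ell)$. Now fix $\ell=\lceil c_1/w\rceil$, with an absolute constant $c_1\ge3/\gamma$ large enough that $\|Z-I\|\le1/2$. Then (9) and the tracking property of $P$ give

$$
\eta\triangleq\|(Z-I)\xi\|_F+\|(Z^H-I)\xi\|_F+\|(P-\Pi_+)\xi\|_F\lesssim\sqrt{\delta/w}.\tag{10}
$$

Let the columns of $W$ be eigenvectors of $V$ forming an orthonormal basis of the range of $P$, and set $K=ZW$. Property (a) follows from $\|Z-I\|\le1/2$. If $Vx=e^{\mathrm i\alpha}x$, then $Zx=\psi(\arg U-\alpha I)x$, which proves (b).

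**E) Captured energy.** Let $\Pi_K=KK^\dagger$ and $\Pi_-=I-\Pi_+$. Property (a) gives $\|\Pi_Kx\|_2\le2\|PZ^Hx\|_2$, and we also have $(I-\Pi_K)ZP=0$. Since $\Pi_\pm$ commute with $\xi$,

$$
\|\Pi_K\Pi_-\xi\|_F\le2\|PZ^H\xi\Pi_-\|_F\le2\eta,
$$

$$
\|(I-\Pi_K)\Pi_+\xi\|_F\le\|(I-ZP)\xi\Pi_+\|_F\le2\eta .
$$

Hence $\|(\Pi_K-\Pi_+)\xi\|_F\le4\eta$. The equality case of (5), with $B=2\Pi_K-I$, yields

$$
\operatorname{tr}(H\Pi_+)-\operatorname{tr}(H\Pi_K)\le16\eta^2 .
$$

Finally, $\operatorname{tr}(H\Pi_+)\ge\Lambda_J-J\mu_{\lceil t\rceil}$ and $\operatorname{tr}(H\Pi_K)=\operatorname{tr}(G\Pi_K)-J\mu_{\lceil t\rceil}$. Together with (10), this proves (c). ■

#### 2.2.3. Truncation Step

We now apply Proposition 2 to $G=Y^HY$ and truncate each column of $YK$ to a few discrete Fourier transform (DFT) frequencies.

**Proposition 3** *If $Y$ is $q$-sliding, then $\Delta(Y,0)\lesssim q/r$.*

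*Proof:* Since $\Delta\le1$, we may assume $h=\lfloor r/q\rfloor\ge2$. We may also assume $J\le N$, since $N$ unstructured atoms already fit $Y$ exactly. Put $p=\lfloor n_2/q\rfloor$ and $w=h/(4p)\le1/4$.

Group the blocks of $Y$ by their residue $a$ modulo $q$. Class $a$ consists of $X_aU^k$ for $0\le k<p_a$, where $p\le p_a\le2p$. Thus

$$
G=\sum_{a=0}^{q-1}\sum_{k=0}^{p_a-1}U^{-k}X_a^HX_aU^k .
$$

The inner sums telescope in $UGU^H-G$, so $\delta\le2\sum_a\|X_a\|_F^2\le2\|Y\|_F^2/p$. For $\lambda=0$, we have $g_m=\|Y\|_F^2-\Lambda_J$. The matrix $K$ from Proposition 2 therefore satisfies

$$
\|Y(I-KK^\dagger)\|_F^2-g_m\lesssim\|Y\|_F^2/h.\tag{11}
$$

Choose equally spaced angles $\beta$ on the circle, with spacing in $[w/2,w]$. Let $Q_\beta$ be the spectral projector of $U$ for frequencies within $2w$ of $\beta$. Then $\sum_\beta Q_\beta\preceq9I$. By (b), the columns of $K$ can be partitioned into submatrices $K_\beta$ with $K_\beta=Q_\beta K_\beta$.

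Let $E_\beta$ be the orthogonal projector on $\mathbb C^n$ that acts on each class $a$ by keeping only the length-$p_a$ DFT frequencies, in the index $k$, within $3w$ of $\beta$. It keeps at most $wp_a+1\le h$ frequencies per class. Every vector in its range thus has reshaped rank at most $qh\le r$.

Let $v$ be an eigenvector of $U$ with frequency $\omega$ within $2w$ of $\beta$. Class $a$ of $R(Yv)$ has columns $e^{\mathrm ik\omega}X_av$. The fraction of its energy at a DFT frequency $\alpha$ is at most $\pi^2/(p_a\operatorname{dist}(\alpha,\omega))^2$. The discarded frequencies have spacing $2\pi/p_a$ and lie at distance greater than $w$ from $\omega$. The total discarded fraction is therefore at most

$$
\frac{2\pi^2}{p_a^2}\Big(\frac1{w^2}+\frac{p_a}{2\pi w}\Big)\lesssim\frac1h .
$$

Form $\tilde D$ from $YK$ by replacing each $YK_\beta$ with $E_\beta YK_\beta$. By (a),

$$
\|YK-\tilde D\|_F^2\le\frac94\sum_\beta\|(I-E_\beta)YQ_\beta\|_F^2\lesssim\frac1h\sum_\beta\|YQ_\beta\|_F^2\lesssim\frac{\|Y\|_F^2}h.\tag{12}
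$$

With coefficients $C^H=K^\dagger$, orthogonality gives

$$
\|Y-\tilde DK^\dagger\|_F^2=\|Y(I-KK^\dagger)\|_F^2+\|(YK-\tilde D)K^\dagger\|_F^2 .
$$

The claim follows from (11), (12), $\|K^\dagger\|\le2$, and $h\ge r/(2q)$. ■

### 2.3. Worst-Case Cost of the Rank Constraint

We can now state the two main results. Their upper bounds are Propositions 1 and 3, and their lower bounds are proved in Section 3.

**Theorem 1** *For every $q$-sliding $Y$ and every $\lambda\ge0$, we have $\Delta(Y,\lambda)\le\Gamma$, with $\Gamma$ as in (3). If $q$ divides $M$ and $M$ divides $n_1$ and $n_2$, then equality holds for some $\lambda>0$ and some image whose patches are extracted with wrap-around at stride $q$ in both directions.*

For the parameters in [1, Section 3.1], namely $8\times8$ patches and $J=256$, Theorem 1 gives the worst case $1-r/8$ even at stride one. This equals the worst case for arbitrary data. Hence overlap alone cannot justify a smaller worst-case loss in (P1) for those parameters.

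**Theorem 2** *There is an absolute constant $c_0$ such that, for all positive integers $J$, $r$, and $q$,*

$$
\frac1{108}\min\Big(1,\frac qr\Big)\le\sup\Delta(Y,0)\le c_0\min\Big(1,\frac qr\Big),
$$

*where the supremum is over all patch sizes and all $q$-sliding $Y$.*

Together, the theorems show which rank guarantees a small cost $\varepsilon$ for all patch sizes at stride one. It is of order $1/\varepsilon$ without the sparsity penalty, and of order $J/\varepsilon$ if the guarantee must hold for every $\lambda$. Since any coefficient matrix has at most $NJ$ nonzeros, Theorem 2 also has the following consequence for $\lambda>0$.

**Corollary 1** *Let $Y$ be $q$-sliding. If an unstructured pair $(D,C)$ has objective value $g$, then*

$$
g_r\le g+c_0\,(q/r)\,\|Y\|_F^2+\lambda^2\big(NJ-\|C\|_0\big).
$$

## 3. WORST-CASE EXAMPLES

The two images below complete the proofs of Theorems 1 and 2.

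### 3.1. Sparse Codes: Diagonal Stripes

Assume the divisibility conditions of Theorem 1. Consider the $n_1\times n_2$ image

$$
x(a,b)=\begin{cases}\sqrt{M/n},&a\equiv b\pmod M,\\0,&\text{otherwise.}\end{cases}
$$

Extract patches with wrap-around at stride $q$ in both directions. There are $M/q$ distinct patches, and they occur equally often. Each has unit norm and is a multiple of the Kronecker product of an all-ones matrix with an $M\times M$ permutation matrix. Each therefore has exactly $M$ nonzero singular values, all equal to $M^{-1/2}$.

Set $\lambda^2=r/M$. A combination of $k$ atoms of rank at most $r$ has rank at most $kr$. By the Eckart–Young theorem, a patch coded with $k$ such atoms contributes at least

$$
1-kr/M+k\lambda^2=1
$$

to the objective. Hence $g_r=N=\|Y\|_F^2$. No low-rank dictionary, of any size, improves on the zero code.

An unstructured dictionary can instead contain $\min(J,M/q)$ of the distinct patches. It then codes a fraction $\min(1,qJ/M)$ of the data at cost $r/M$ per patch. Coding the remaining patches by zero gives $g_m\le(1-\Gamma)N$, which proves Theorem 1. ■

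### 3.2. Dense Codes: Segments with Bright Ends

Put $p=2\lceil r/q\rceil+2$, $n_2=qp$, and $n_1=Jn_2$. Let $B$ be the nonnegative diagonal $n_2\times n_2$ matrix whose squared diagonal entries are $1/(3q)$ in the first and last $q$ positions, and $1/(3q(p-2))$ elsewhere. Then $\|B\|_F=1$, and each end carries a third of the energy.

Form an $n_1\times2Jn_2$ image containing $J$ copies of $B$. The copies occupy disjoint groups of rows, and each is followed by $n_2$ zero columns. Extract full-height patches with wrap-around at horizontal stride $q$. Each pixel lies in $p$ patches, so $\|Y\|_F^2=Jp$.

Every patch meets at most one copy of $B$. The nonzero patches have disjoint supports, since they occupy different rows or different diagonals. Exactly $J$ of them, $y_1,\dots,y_J$, contain a whole copy and have unit norm. Every other patch misses an end and has squared norm at most $2/3$. Therefore

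$$
YY^H\preceq\frac23I+\frac13\sum_{j=1}^Jy_jy_j^H,\tag{13}
$$

and the unstructured atoms $y_1,\dots,y_J$ capture energy $J$.

Now take any $J$ atoms of reshaped rank at most $r$, and let $\Pi$ be the orthogonal projector onto their span. The columns of all the reshaped atoms lie in a subspace of $\mathbb C^{n_1}$ of dimension at most $Jr$. Let $E$ be the orthogonal projector onto that subspace. Its diagonal entries lie in $[0,1]$ and sum to at most $Jr$, so

$$
\sum_j\|\Pi y_j\|_2^2\le\sum_j\|ER(y_j)\|_F^2=\operatorname{tr}\big(E(I_J\otimes B^2)\big)\le\frac{2J}3+\frac{Jr}{3q(p-2)}\le\frac{5J}6 .
$$

By (13), $\|\Pi Y\|_F^2\le2J/3+5J/18=17J/18$. Thus $\Delta(Y,0)\ge1/(18p)$. Since $p\le6\max(1,r/q)$, this proves Theorem 2. ■

## 4. CONCLUSIONS

We bounded how far an unstructured dictionary can improve on the optimum of the low-rank atom model when patches overlap with wrap-around. With a sparsity penalty, the bound depends on $qJ/r$ and is attained exactly under a divisibility condition. Without the penalty, the worst case over patch sizes has order $\min(1,q/r)$ for every dictionary size.

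The results concern optimal values rather than the iterates of a particular algorithm. The constant $c_0$ depends on the constant in (4) and is not explicit, so Theorem 2 gives no numerical guarantee for small patches. The patches in Section 3.2 slide along one axis, and we leave open whether sliding along both axes improves the rate in Theorem 2.
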